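\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\conv}{\operatorname{conv}}

\title{Information on thin sets:\\ Three rates in the conditional limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a short account of the conditional limit theorem and its ties to exchangeability, we ask how accurate it is when the constraint is exact and its value is the least favourable one. Condition $n$ i.i.d.\ finite-valued random variables on the sum of a lattice-valued statistic, and consider the relative entropy between the law of the first $k$, where $2\le k\le n/2$, and the i.i.d.\ law predicted by the Gibbs conditioning principle. We show that its maximum over all attainable sums is $\gamma k(\log n)/n+O(k/n)$, where $\gamma\ge0$ is a rational integer programming gap that does not depend on the prior. If the values of the statistic define a smooth toric variety, the maximum has order exactly $k^2/n^2$, as in sampling without replacement. If they do not and $\gamma=0$, it has order exactly $k/n$ for almost every prior, and for every prior when their convex hull is a simple polytope. All three rates occur. The upper bounds give finite de Finetti theorems for exponential families. When $\gamma>0$ and $k=\lfloor n/2\rfloor$, no mixing measure on the family removes the logarithm.
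\end{abstract}

\section{Conditioning and information in probability}

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) on a finite alphabet, with a strictly positive probability mass function (PMF) $R$, the \emph{prior}. Suppose that the sum $S_n=\sum_{i\le n}f(X_i)$ of an integer vector-valued statistic $f$ is observed to equal $t$. The \emph{conditional limit theorem}, or \emph{Gibbs conditioning principle}, says that the conditional law $P_k$ of $X_1^k=(X_1,\ldots,X_k)$ is then close to $W^k$. Here $W$ minimises the relative entropy $D(W\|R)=\sum_aW(a)\log[W(a)/R(a)]$ among the PMFs under which $f$ has mean $t/n$. [All logarithms are natural.]

In 1981, van Campenhout and Cover~\cite{vCC} offered this theorem as an explanation of the maximum entropy method. Three years later Csisz\'ar~\cite{Cs84} gave a general information-theoretic treatment. It rests on the inequality $D(P_k\|W^k)\le D(P_n\|W^n)/\lfloor n/k\rfloor$, which leads to bounds of order $k(\log n)/n$. Dembo and Zeitouni~\cite{DZ} refined this approach in 1996 and obtained sharp conditions on the growth of $k$ for a fixed constraint. Exact constraints define \emph{thin} sets of PMFs, with empty interior, and these need separate arguments; see Algoet and Marcus~\cite{AM}, Cattiaux and Gozlan~\cite{CG} and Gr\"unwald~\cite{Gr}.

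\smallskip\noindent
{\bf Exchangeability and uniformity. }
A conditional limit theorem yields a finite de Finetti theorem if it is uniform in $t$. Diaconis and Freedman~\cite{DF} took this route in 1988, in total variation, for one-parameter exponential families satisfying uniform regularity conditions. In 2022, Gavalakis and Kontoyiannis~\cite{GK} took it in relative entropy. They cut an exchangeable string into blocks of length $j$, and conditioned the empirical law of the blocks on the thin set $E_j(Q)$ of PMFs whose average marginal is $Q$. To obtain a bound valid for every type $Q$, however close to the boundary of the simplex, they had to construct a type in $E_j(Q)$ close to $Q^j$.

That construction uses the particular form of $E_j(Q)$, and it suggests the question studied here: \emph{What is the price of uniformity on a general thin set, and which property of the constraint determines it?}

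When the whole type is conditioned on, the answer is known. For an alphabet of size $m$, Stam~\cite{St} showed that,
\begin{equation}\label{eq:stam}
D(P_k\|W^k)\le\frac{(m-1)k(k-1)}{2(n-1)(n-k+1)},
\end{equation}
and Johnson, Gavalakis and Kontoyiannis~\cite{JGK} deduced the optimal rate $k^2/n^2$ in the finite de Finetti theorem. More recently, Singh and Cerf~\cite{SC} gave de Finetti bounds, in trace distance and in relative entropy, for systems with a conserved energy. Their setting corresponds to a scalar statistic with equally spaced values and a uniform prior. We are not aware of an earlier determination of the worst-case relative entropy for a general statistic. In Section~\ref{sec:main} we show that Stam's rate extends to a large class of constraints, including $E_j(Q)$ with any prior on the blocks, and that outside this class it can fail in two different ways.

\smallskip\noindent
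{\bf Further connections. }
In statistical language, $nP_1$ and $nW$ are the minimum variance unbiased and the maximum likelihood estimates of the expected counts in a log-affine model. Mano~\cite{Ma} studies when they coincide. The smoothness condition below comes from toric geometry~\cite{CLS}, and it also appears in work on Bernstein polynomials on polytopes~\cite{Ze,Ta}. The constant $\gamma$ is an integer programming gap, in the spirit of Ho\c{s}ten and Sturmfels~\cite{HS}, for relaxations of the kind introduced by Gomory~\cite{Go}. One way for it to be positive is that tilted laws concentrate on a sublattice, an obstruction also met by Fu and Li~\cite{FL} in the central limit theorem for R\'enyi divergence.

Several of our tools are borrowed. The use of circuits follows the proximity theorems of integer optimisation~\cite{CGST,HoS}, and the superadditivity used in Lemma~\ref{lem:mode} is also standard in that subject. That lemma is a lattice version of a dilation estimate for log-concave densities; cf.~\cite{BM}. Lemma~\ref{lem:dep} follows the chain rule and $\chi^2$ argument behind~\eqref{eq:stam}.

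\section{The worst case in the conditional limit theorem}\label{sec:main}

Given the values $f(X_i)$, the letters have the same conditional law under $P_k$ as under $W^k$. So we may identify each letter with its value, and discard coordinates of $f$ that are affine functions of the others. From now on the alphabet is a set $A\subset\ZZ^d$ of $m$ points whose convex hull $\conv A$ has dimension $d\ge1$, and $S_n=X_1+\cdots+X_n$. Writing $W=W_{t/n}$, the quantity of interest is,
$$\Delta(n,k)=\max_{t\,:\,\Pp(S_n=t)>0}D(P_k\|W_{t/n}^k).$$

Two features of $A$ will matter. First, a vertex $v$ of $\conv A$ is \emph{smooth} if there are $v_1,\ldots,v_d\in A$ such that every $a-v$, $a\in A$, is a nonnegative integer combination of the $v_i-v$. We call $A$ \emph{smooth} if all the vertices are. This is the usual criterion for the projective toric variety of $A$ to be smooth, although no algebraic geometry will be used.

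For the second, let $\NN=\{0,1,\ldots\}$, put $\bar a=(1,a)$, and define $Lx=\sum_ax_a\bar a$ for $x\in\RL^A$. The attainable pairs $b=(n,t)$ form the set $\cS=L\NN^A$. For $G\subset A$, let $K(G)$ be the convex cone generated by $\{\bar a:a\in G\}$. A \emph{profile} is an affine function $h$ on $\RL^d$ with $\max_Ah=1$. It determines the sets of letters,
$$F=\{h>0\},\qquad H=\{h=0\},\qquad G=F\cup H.$$
With $h^-=\max\{-h,0\}$, define, for $b\in\cS\cap K(G)$,
\begin{equation}\label{eq:IP}
\gamma(h,b)=\min\Big\{\sum_ah^-(a)x_a\;:\;x\in\ZZ^A,\ Lx=b,\ x_a\ge0\text{ for }a\notin F\Big\}.
\end{equation}
Over real $x$ this minimum would be zero. Let $\gamma=\gamma(A)$ be the supremum of $\gamma(h,b)$ over all such $h$ and $b$.

\begin{theorem}[Three rates]\label{thm:main}
The number $\gamma$ is finite and rational. For each strictly positive prior $R$ there are $c,C,n_0>0$, depending only on $A$ and $R$, such that the following hold for all $n\ge n_0$ and $2\le k\le n/2$.
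\begin{enumerate}
\item[(i)] For every $A$,
$$\Big|\Delta(n,k)-\gamma\,\frac{k\log n}{n}\Big|\le C\,\frac kn.$$
\item[(ii)] If $A$ is smooth, then $\gamma=0$ and $c\,k^2/n^2\le\Delta(n,k)\le C\,k^2/n^2$.
\item[(iii)] If $A$ is not smooth, then $\Delta(n,k)\ge c\,k/n$, unless $R$ belongs to an exceptional set of Lebesgue measure zero. The exceptional set is empty if $\gamma>0$, or if $\conv A$ is simple (each vertex lies on exactly $d$ edges), and in particular if $d\le2$.
\end{enumerate}
\end{theorem}

Let $\mathcal E$ be the closure of the exponential family of PMFs proportional to $R(a)e^{\theta\cdot a}$, $\theta\in\RL^d$. It contains every $W_{t/n}$. For a probability measure $\pi$ on $\mathcal E$, write $M_{\pi,k}=\int Q^k\,d\pi(Q)$.

\begin{theorem}[Finite de Finetti theorem]\label{thm:deF}
Suppose $Y_1^n$ has a PMF of the form $R^n(y_1^n)\varphi(y_1+\cdots+y_n)$. Let $P_{Y_1^k}$ be the law of $Y_1^k$, and let $\pi$ be the law of $W_{(Y_1+\cdots+Y_n)/n}$. Then, for $1\le k\le n$,
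$$D(P_{Y_1^k}\|M_{\pi,k})\le\Delta(n,k).$$
If $\gamma>0$, there is a $c>0$ such that, for all large $n$ and $k=\lfloor n/2\rfloor$, some $Y_1^n$ of this form has $D(P_{Y_1^k}\|M_{\pi',k})\ge c\log n$ for every mixing measure $\pi'$ on $\mathcal E$.
\end{theorem}

\noindent
A few examples and comments will help to place these statements.
\begin{enumerate}
\item
The lattice points of a dilated standard simplex form a smooth set. This is the constraint $E_j(Q)$ of~\cite{GK}, and for $j=1$ the mixing measure in Theorem~\ref{thm:deF} is the law of the empirical measure. Products of smooth sets are smooth, which covers tables with all their one-dimensional margins fixed. In these cases Stam's rate holds for every positive prior.
\item
Let $d=1$ and $A=\{0=a_1<\cdots<a_m\}$, with greatest common divisor~$1$. If $a_2=a_m-a_{m-1}=1$, then $A$ is smooth. Otherwise $\gamma>0$: if, say, $a_2>1$, take $h(a)=1-a/a_2$ and $b=(j,a)$, with $a\in A$ not a multiple of $a_2$ and $j$ large. Thus the energy levels $\{0,1,3,4\}$ give the rate $k^2/n^2$, while $\{0,2,3\}$ gives $k(\log n)/n$. In the latter case only profiles with $G=\{0,2\}$ contribute, and $\gamma=1/2$.
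\item
The middle rate first appears in the plane. The set $A=\{(0,0),(1,0),(0,1),(-1,-1)\}$ is not smooth. Any $G\neq A$ omits a corner of the triangle, so $\{\bar a:a\in G\}$ is part of a basis of $\ZZ^3$. Hence $\gamma=0$, and the rate is $k/n$ for every positive prior.
\item
Exceptional priors do exist. The pyramid $A=\{(0,0,0)\}\cup(\{0,1\}^2\times\{1\})$ is not smooth. For uniform $R$, the formula for the hypergeometric mean gives $P_1=W$ for all $t$, so $\Delta(n,k)=O(k^2/n^2)$ by Lemma~\ref{lem:dep}. We do not classify the exceptional priors, and for them we prove in general only the upper bound $O(k/n)$.
\end{enumerate}

\noindent
{\sc Heuristic outline. }

{\em Step 1}: The error has two sources: the dependence among the conditioned variables, and the difference between $P_1$ and $W$. The first turns out to be $O(k^2/n^2)$ for every $A$. The second is $k/n$ times the divergence between the true expected counts $nP_1$ and the predicted counts $nW$.

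{\em Step 2}: Since $W$ is an exponential tilt, $nW(a)\approx n^{h(a)}$ for some profile $h$. Letters in $F$ are abundant, letters in $H$ appear a bounded number of times, and the rest should be absent. But arithmetic may force them to appear, at a cost of $h^-(a)\log n$ each. For $A=\{0,2,3\}$ and $t=3$, the letter $3$ must appear once, although $nW(3)\approx n^{-1/2}$. The program~\eqref{eq:IP} computes the least total cost.

{\em Step 3}: Even if no such letter is forced, the constraint may tie together the counts of the letters in $H$. These counts are too small for a saddle point approximation to be accurate, so we expect a cost of order one. Near a smooth vertex there are no such ties.

\medskip
The sketch does not deal with uniformity in $t$. The predicted counts can live on many scales at once, and the usual local limit theorems degenerate. The proof avoids them by comparing the probabilities of types directly.

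\subsection{Proof}

Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $A$ and $R$ unless otherwise indicated. We write $\delta_a$ for the unit vectors of $\RL^A$. For nonnegative vectors let $D(x\|y)=\sum_a[x_a\log(x_a/y_a)-x_a+y_a]$, and recall that each term satisfies,
\begin{equation}\label{eq:sandwich}
(\sqrt{x_a}-\sqrt{y_a})^2\le x_a\log\frac{x_a}{y_a}-x_a+y_a\le\frac{(x_a-y_a)^2}{y_a}.
\end{equation}

Call $\nu\in(0,\infty)^A$ a \emph{tilt} if $\log(\nu_a/R(a))$ is affine in $a$. Fix $b=(n,t)\in\cS$, and let $N$ be the vector of letter counts of $X_1^n$, conditioned on $S_n=t$. It takes values in the \emph{fibre} $\cF(b)=\{x\in\NN^A:Lx=b\}$, and for any tilt $\nu$ its PMF is proportional to,
$$w_\nu(x)=\prod_a\frac{\nu_a^{x_a}}{x_a!}.$$
Put $\mu=\mu(b)=\E N=nP_1$ and $\lambda=\lambda(b)=nW_{t/n}$. As in~\cite{Cs84}, we have the decomposition,
\begin{equation}\label{eq:split}
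D(P_k\|W^k)=D(P_k\|P_1^k)+\frac kn\,D(\mu\|\lambda).
\end{equation}

We use the following standard facts about projections onto linear families~\cite{Cs75,CsS}. The support of $\lambda$ consists of the letters in the smallest face of $\conv A$ containing $t/n$, and $\log(\lambda_a/R(a))$ is affine there. Every real $x\ge0$ with $Lx=b$ is supported on these letters, and for every tilt $\nu$,
\begin{equation}\label{eq:pyth}
D(x\|\nu)=D(x\|\lambda)+D(\lambda\|\nu).
\end{equation}
In particular, the PMF of $N$ is also proportional to $w_\lambda$.

A \emph{circuit} is a nonzero $g\in\ker L$ with minimal support and coprime integer entries. There are finitely many circuits; let the integer $\kappa\ge1$ bound their entries in absolute value. Every $y\in\ker L$ can be written~\cite{Ro} as,
\begin{equation}\label{eq:conf}
y=\sum_ic_ig^{(i)},\qquad c_i>0,
\end{equation}
with at most $m$ circuits, each having the same strict sign as $y$ at every letter of its support. Consequently, if $y_a\ne0$, there is a circuit $g$ with,
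\begin{equation}\label{eq:big}
g_a\ne0,\qquad\text{and}\qquad\frac{y_{a'}}{g_{a'}}\ge\frac{|y_a|}{m\kappa}\quad\text{whenever }g_{a'}\ne0.
\end{equation}

We begin with the fluctuations of the counts.

\begin{lemma}\label{lem:mom}
For each $p\ge1$ there is a $C_p$ such that $\|N_a-\lambda_a\|_p\le C_p\sqrt{1+\lambda_a}$ for all $b\in\cS$ and $a\in A$.
\end{lemma}

\begin{proof}
We may assume $\lambda_a>0$. Let $j\ge1$ be an integer, and suppose $x\in\cF(b)$ has $|x_a-\lambda_a|\ge2m\kappa j$. By~\eqref{eq:big}, some circuit $g$ with $g_a\ne0$ satisfies $(x_{a'}-\lambda_{a'})/g_{a'}\ge2j$ on its support. Then $x-jg\in\cF(b)$. In passing from $x$ to $x-jg$, each coordinate $a'$ in the support of $g$ takes at least $j$ unit steps towards $\lambda_{a'}$, while staying at distance at least $j$ from it. Each step multiplies $w_\lambda$ by at least $1+j/\lambda_{a'}$. Hence,
$$w_\lambda(x-jg)\ge(1+j/\lambda_a)^j\,w_\lambda(x).$$
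For fixed $g$ the map $x\mapsto x-jg$ is injective, so a union bound over circuits gives,
$$\Pp(|N_a-\lambda_a|\ge2m\kappa j)\le C(1+j/\lambda_a)^{-j}.$$
For $j\ge\sigma:=\sqrt{1+\lambda_a}$ this is at most $C(1+1/\sigma)^{-j}\le C2^{-j/\sigma}$, and the moment bounds follow.
\end{proof}

For $u\in\NN^A$ supported where $\lambda>0$, consider the normalised factorial moment,
\begin{equation}\label{eq:rho}
\rho(u)=\E\prod_a\frac{N_a(N_a-1)\cdots(N_a-u_a+1)}{\lambda_a^{u_a}}=\frac{Z(b-Lu)}{Z(b)},
\end{equation}
where $Z(b')=\sum_{x\in\cF(b')}w_\lambda(x)$, with $\lambda=\lambda(b)$ held fixed. The second form comes from the substitution $x\mapsto x-u$, and it shows that $\rho(u)$ depends only on $Lu$.

Suppose $u=\delta_{a_1}+\cdots+\delta_{a_s}$, with all $\lambda_{a_i}\ge\eta>0$. Then $\rho(u)=\E\prod_i(1+\xi_i)$, where $\xi_i=(N_{a_i}-\lambda_{a_i}-r_i)/\lambda_{a_i}$ and $r_i=\#\{j<i:a_j=a_i\}$. Lemma~\ref{lem:mom} gives $\|\xi_i\|_s=O(\lambda_{a_i}^{-1/2})$. Expanding the product and applying H\"older's inequality to the terms of degree two or more,
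\begin{equation}\label{eq:expand}
\rho(u)=1+\sum_{i}\frac{\mu_{a_i}-\lambda_{a_i}}{\lambda_{a_i}}+O\Big(\sum_{i<j}(\lambda_{a_i}\lambda_{a_j})^{-1/2}\Big).
\end{equation}
The error term also absorbs $\sum_ir_i/\lambda_{a_i}$, and its constant depends on $s$ and $\eta$. This expansion locates the mean up to a bounded error.

\begin{lemma}\label{lem:mean}
For all $b\in\cS$ and $a\in A$,
$$\|\lambda(b+\bar a)-\lambda(b)\|_\infty\le C\qquad\text{and}\qquad\|\mu(b)-\lambda(b)\|_\infty\le C.$$
\end{lemma}

\begin{proof}
Let $\lambda'=\lambda(b+\bar a)$ and $y=\lambda'-\lambda-\delta_a\in\ker L$. If $\|y\|_\infty>m\kappa$, then~\eqref{eq:big} gives a circuit $g$ with $y_{a'}/g_{a'}>1$ on its support, so $\lambda'-\lambda$ has the strict sign of $g$ there. For small $s>0$, the vectors $\lambda+sg$ and $\lambda'-sg$ lie coordinatewise between $\lambda$ and $\lambda'$. By strict convexity,
$$D(\lambda+sg\|R)+D(\lambda'-sg\|R)<D(\lambda\|R)+D(\lambda'\|R).$$
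This contradicts the minimality of $\lambda$ and $\lambda'$, and proves the first bound.

Now let $y=\mu-\lambda\in\ker L$, and assume $y\ne0$. Choose a circuit $g$ with $y_a/g_a\ge\beta:=\|y\|_\infty/(m\kappa)$ on its support, and let $\tau$ be the least value of $\lambda_a$ there. If $\tau\le1$, then Lemma~\ref{lem:mom}, at a letter attaining $\tau$, gives $\beta\le C$. Otherwise, apply~\eqref{eq:expand} to the positive and negative parts $g^+,g^-$ of $g$. Since $Lg^+=Lg^-$, we have $\rho(g^+)=\rho(g^-)$, and therefore,
$$\frac\beta\tau\le\sum_{a\,:\,g_a\ne0}\frac{g_ay_a}{\lambda_a}\le\frac C\tau.$$
Again $\beta\le C$.
\end{proof}

It follows that the first term in~\eqref{eq:split} obeys a bound like Stam's for every $A$.

\begin{lemma}\label{lem:dep}
For all $(n,t)\in\cS$ and $1\le k\le n$,
$$D(P_k\|P_1^k)\le\frac{Ck(k-1)}{n(n-k+1)}.$$
\end{lemma}

\begin{proof}
Assume $n\ge2$. Write $P(a|a')=\mu_a(b-\bar a')/(n-1)$ for the probability that $X_n=a$ given $X_1=a'$ and $S_n=t$, considering only letters of positive $P_1$-probability. By Lemma~\ref{lem:mean}, $|P(a|a')-P_1(a)|\le C/(n-1)$. By exchangeability,
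$$P_1(a')\,|P(a|a')-P_1(a)|=P_1(a)\,|P(a'|a)-P_1(a')|\le\frac{CP_1(a)}{n-1}.$$
Multiplying these two bounds and summing over $a'$,
\begin{equation}\label{eq:incr}
\sum_{a'}P_1(a')\big(P(a|a')-P_1(a)\big)^2\le\frac{CP_1(a)}{(n-1)^2}.
\end{equation}
Under the conditional law, $V_j(a)=\Pp(X_n=a\,|\,X_1^j,S_n=t)$, $0\le j<n$, is a martingale with $V_0=P_1$. Given $X_1^{i-1}$, the remaining variables form a conditioned sequence of the same kind, of length $n-i+1$. So~\eqref{eq:incr} bounds the conditional variance of the $i$th increment by $CV_{i-1}(a)/(n-i)^2$, and,
$$\operatorname{Var}V_j(a)\le CP_1(a)\sum_{i=1}^j\frac1{(n-i)^2}\le CP_1(a)\,\frac{2j}{n(n-j)}.$$
By the chain rule and~\eqref{eq:sandwich},
$$D(P_k\|P_1^k)=\sum_{j=1}^{k-1}\E D(V_j\|P_1)\le\sum_{j=1}^{k-1}\sum_a\frac{\operatorname{Var}V_j(a)}{P_1(a)},$$
which gives the result.
\end{proof}

It remains to estimate,
$$D_n=\max_{t\,:\,(n,t)\in\cS}D(\mu\|\lambda).$$
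We need two preparations. The first says that the observed type is rarely much less likely than any other.

\begin{lemma}\label{lem:mode}
For any tilt $\nu$, any $b\in\cS$ and any $y\in\cF(b)$,
$$\E\Big[\Big(\frac{w_\nu(y)}{w_\nu(N)}\Big)^{2/3}\Big]\le(6m\kappa+1)^m.$$
\end{lemma}

\begin{proof}
We may assume that $y$ maximises $w_\nu$ on $\cF(b)$. Put $\Phi(u)=\log w_\nu(y)-\log w_\nu(y+u)$. This is a sum of convex functions of the individual coordinates, each vanishing at zero. Hence $\Phi(u+u')\ge\Phi(u)+\Phi(u')$ whenever $u_au'_a\ge0$ for all $a$ and $y+u+u'\ge0$.

For $x\in\cF(b)$, decompose $x-y$ as in~\eqref{eq:conf}, and let $u=\sum_i\lfloor c_i/3\rfloor g^{(i)}$ and $r=x-y-3u$. Both $y+u$ and $y+r$ lie coordinatewise between $y$ and $x$, and so belong to $\cF(b)$. Thus,
$$\Phi(x-y)\ge3\Phi(u)+\Phi(r)\ge3\Phi(u).$$
Since $\|r\|_\infty\le3m\kappa$, the map $x\mapsto y+u$ is at most $(6m\kappa+1)^m$-to-one. Summing over the fibre,
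$$\sum_xe^{-\Phi(x-y)/3}\le(6m\kappa+1)^m\sum_xe^{-\Phi(x-y)},$$
which is the claim.
\end{proof}

The second uses Dickson's lemma: every subset of $\NN^s$ has finitely many coordinatewise minimal elements.

\begin{lemma}\label{lem:gamma}
The supremum defining $\gamma$ is finite, rational and attained.
\end{lemma}

\begin{proof}
Fix one of the finitely many possible pairs $(F,H)$. For each $b$, the restrictions to $A\setminus F$ of the feasible points of~\eqref{eq:IP} have finitely many minimal elements. So, for profiles with these $F$ and $H$, we have $\gamma(h,b)=\Lambda_b(h)$, where $\Lambda_b$ is a minimum of finitely many integer linear forms $-\sum_{a\notin G}x_ah(a)$. It is bounded on these profiles: if $b=Lx$ with $x\in\NN^A$, then $b\in K(G)$ gives $\sum_ah(a)x_a\ge0$, whence $\sum_ah^-(a)x_a\le\sum_ax_a$.

Taking integer parts, every $b\in\cS\cap K(G)$ is $b'+Lu$ with $u\in\NN^G$ and $b'$ in a fixed finite set. Increasing $u$ cannot increase $\gamma(h,b)$. By Dickson's lemma again, only finitely many $b$ need be considered.

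The closure of the set of profiles with the given $(F,H)$ is a finite union of rational polyhedra. By linear programming, the supremum of $\Lambda_b$ is therefore rational, and it is attained at a profile $h^*$ in that closure. The sets of $h^*$ satisfy $F^*\subset F$ and $G^*\supset G$. So $b\in K(G^*)$ and $\gamma(h^*,b)\ge\Lambda_b(h^*)$, and the lemma follows.
\end{proof}

We can now identify the logarithmic term.

\begin{lemma}\label{lem:log}
$D_n=\gamma\log n+O(1)$.
\end{lemma}

\begin{proof}
{\em Lower bound.} Let $h$ and $b^*=(n^*,t^*)$ attain $\gamma$, and write $b^*=Lx^*$ with $x^*\ge0$ real and supported on $G$. For large $n$, take the tilt $\nu_a=R(a)T^{h(a)}$, with $T$ chosen so that $\sum_{a\in F}\nu_a=n-n^*$. Then $T\asymp n$. Round the $\nu_a$, $a\in F$, up or down to obtain $y\in\NN^F$ with the same sum, and put $b=b^*+Ly\in\cS$.

The vector $z=x^*+y$ is supported on $G$, with $Lz=b$ and $z=\nu+O(1)$. So $D(\lambda\|\nu)\le D(z\|\nu)=O(1)$. On the other hand, for each $x\in\cF(b)$ the vector $x-y$ is feasible for $\gamma(h,b^*)$, so that,
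\begin{equation}\label{eq:forced}
\sum_ah^-(a)x_a\ge\gamma.
\end{equation}
The same inequality holds for the mean $\mu$. Since $s\log(s/r)-s\ge-r$,
\begin{equation}\label{eq:cost}
D(\mu\|\nu)\ge\sum_{a\notin G}\Big[\mu_a\log\frac{\mu_a}{R(a)}-\mu_a+\mu_ah^-(a)\log T\Big]\ge\gamma\log T-1.
\end{equation}
Now~\eqref{eq:pyth} gives $D(\mu\|\lambda)\ge\gamma\log n-O(1)$.

\smallskip
{\em Upper bound.} Suppose that $D(\mu\|\lambda)-\gamma\log n\to\infty$ along some sequence of points $b$, so that $n\to\infty$. In the rest of this proof, constants may depend on the sequence. Passing to a subsequence, the support of $\lambda$ is fixed and each $\lambda_a$ converges in $[0,\infty]$. Let $F$ be the set of letters with infinite limit, $H$ the set with finite positive limit, and $G=F\cup H$.

On the support of $\lambda$, the function $\log(\lambda_a/R(a))$ is affine, and it stays bounded on $H$. Extend it to an affine function on $\RL^d$, and subtract a bounded affine function that agrees with it on $H$. Then subtract a large multiple of an affine function that vanishes on the support of $\lambda$ and is positive at the other letters. The result $\psi$ satisfies $\psi(a)=\log\lambda_a+O(1)$ on the support of $\lambda$. Eventually it is positive on $F$, zero on $H$ and negative elsewhere. So $h=\psi/\max_A\psi$ is a profile with the sets $F$ and $H$, and $\max_A\psi=\log n+O(1)$.

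The distance from the integer vector $b$ to the rational subspace spanned by $K(G)$ tends to zero, so eventually $b$ lies in that subspace. Then so does the vanishing vector $\sum_{a\notin G}\lambda_a\bar a$. It can be absorbed into the coefficients $\lambda_a$, $a\in G$, which are bounded away from zero. Hence $b\in K(G)$, and $\gamma(h,b)\le\gamma$.

The integer vector $b'=b-\sum_{a\in F}\lfloor\lambda_a\rfloor\bar a$ is bounded, so we may take it to be constant. The feasible points of~\eqref{eq:IP} for $b$ are those for $b'$, shifted by $\lfloor\lambda_a\rfloor$ on $F$. By Dickson's lemma, an optimal point for $b'$ can always be found in a fixed finite set. So~\eqref{eq:IP} has a minimiser $y=\lambda+O(1)$. Eventually $y\ge0$, so $y\in\cF(b)$, and,
\begin{equation}\label{eq:goodtype}
D(y\|\lambda)=\sum_a\psi^-(a)y_a+O(1)\le\gamma\log n+O(1).
\end{equation}

Finally, extend $w_\lambda$ to real vectors supported where $\lambda>0$, using the gamma function. Then $-\log w_\lambda$ is convex, and Jensen's inequality and Lemma~\ref{lem:mode} give,
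$$-\log w_\lambda(\mu)\le\E[-\log w_\lambda(N)]\le-\log w_\lambda(y)+O(1).$$
By Stirling's formula, $-\log w_\lambda(x)=D(x\|\lambda)-n+\frac12\sum_a\log(1+x_a)+O(1)$, uniformly in such $x\ge0$. Since $\mu=y+O(1)$ by Lemma~\ref{lem:mean}, we get $D(\mu\|\lambda)\le D(y\|\lambda)+O(1)$. Together with~\eqref{eq:goodtype}, this is a contradiction.
\end{proof}

In the smooth case, the first-order errors cancel.

\begin{lemma}\label{lem:smooth}
If $A$ is smooth, then $D_n=O(1/n)$.
\end{lemma}

\begin{proof}
Let $n$ be large. On the support of $\lambda$, the affine function $\log(\lambda_a/R(a))$ is maximised at some vertex $v$ of $\conv A$. Change affine coordinates so that $v=0$ and $v_1,\ldots,v_d$ become the unit vectors $e_1,\ldots,e_d$. Then $A\subset\NN^d$, and the faces through $0$ are cut out by coordinate subspaces. Deleting the letters outside the support of $\lambda$ and the unused coordinates, we may assume that $\lambda$ is positive and every $t_i\ge1$. Only finitely many configurations arise in this way.

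By the choice of $v$, we have $\lambda_a\asymp n\prod_i\zeta_i^{a_i}$ for some $\zeta_i\in(0,1]$, where now $a_i$ denotes the $i$th coordinate of $a$. In particular $\lambda_0\asymp n$. Also $1\le t_i=\sum_aa_i\lambda_a\le Cn\zeta_i$, so $\lambda_{e_i}\ge c$. Put $\rho_a=\rho(\delta_a)=\mu_a/\lambda_a$, and consider the affine function,
$$\ell(a)=1+\sum_ia_i(\rho_{e_i}-1),$$
which is bounded on $A$ by Lemma~\ref{lem:mean}. We claim that,
\begin{equation}\label{eq:affine}
\rho_a=\ell(a)+O\big((n\lambda_a)^{-1/2}\big),\qquad a\in A.
\end{equation}

This is trivial for $a=e_i$, and for $a=0$ it follows from Lemma~\ref{lem:mean}. Otherwise $s=\sum_ia_i\ge2$. Let $u=\sum_ia_i\delta_{e_i}$ and $u'=\delta_a+(s-1)\delta_0$, so that $Lu=Lu'$. Any two of the $s$ letters making up $u$, say $e_i$ and $e_j$ with $i=j$ allowed, satisfy $\lambda_{e_i}\lambda_{e_j}\asymp n^2\zeta_i\zeta_j\ge cn\lambda_a$. So~\eqref{eq:expand} gives,
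$$\rho(u)=\ell(a)+O\big((n\lambda_a)^{-1/2}\big)\qquad\text{and}\qquad\rho(u)=O(1).$$
For $b'\in\cS$ we have $Z(b'-\bar0)/Z(b')=\mu_0(b')/\lambda_0$. If $b-\bar a\in\cS$, telescoping~\eqref{eq:rho} therefore gives,
$$\rho(u')=\rho_a\prod_{j=0}^{s-2}\frac{\mu_0(b-\bar a-j\bar0)}{\lambda_0}=\rho_a\big(1+O(1/n)\big).$$
Here each numerator is $\lambda_0+O(1)>0$ by Lemma~\ref{lem:mean}, which also shows, inductively, that the next argument lies in $\cS$. If $b-\bar a\notin\cS$, then $\rho(u')=\rho_a=0$. In both cases $\rho(u)=\rho(u')$ yields $\rho_a=\rho(u)+O(1/n)$. As $\lambda_a\le n$, this proves~\eqref{eq:affine}.

Because $L\mu=L\lambda$, the function $\rho_a-1$ is orthogonal in $L^2(\lambda)$ to every affine function, and in particular to $\ell-1$. Therefore,
$$D(\mu\|\lambda)\le\sum_a\lambda_a(\rho_a-1)^2\le\sum_a\lambda_a\big(\rho_a-\ell(a)\big)^2=O(1/n),$$
by~\eqref{eq:sandwich} and~\eqref{eq:affine}.
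\end{proof}

Our last lemma is the converse.

\begin{lemma}\label{lem:sing}
Suppose $A$ is not smooth and $\gamma=0$. Then $\liminf_nD_n>0$ for almost every $R$, and for every $R$ if $\conv A$ is simple.
\end{lemma}

\begin{proof}
Translate $A$ so that $0$ is a non-smooth vertex. The linear functions $\ell$ with $\ell\ge1$ on $A\setminus\{0\}$ form a nonempty polyhedron $\mathcal L$ that contains no line. Either it has a bounded edge, or it has exactly one vertex.

\smallskip
{\em Case 1: $\mathcal L$ has a bounded edge $[\ell_0,\ell_1]$.}
Put $\phi=\ell_1-\ell_0$ and $\ell_s=\ell_0+s\phi$. The letters with $\ell_0(a)=\ell_1(a)=1$ span the hyperplane $\{\phi=0\}$. Let $\tau_\pm(s)=\min\{\ell_s(a):a\in A,\ \pm\phi(a)>0\}$. A new constraint becomes tight at each end of the edge, so $\tau_+(0)=\tau_-(1)=1$. Since $\tau_+$ is strictly increasing and $\tau_-$ is strictly decreasing, they take a common value $\tau>1$ at some $s\in(0,1)$. For the profile $h=1-\ell_s/\tau$, the set $F$ lies in $\{\phi=0\}$ and spans it affinely, while $H$ contains letters $a_+,a_-$ with $\phi(a_-)<0<\phi(a_+)$.

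Fix $\epsilon\in(0,1/8]$. Take $\nu_a=\epsilon R(a)T^{h(a)}$, with $T$ chosen so that $\sum_{a\in F}\nu_a=n$. Round these $\nu_a$ to $y\in\NN^F$ with sum $n$, and put $b=Ly$. For $a\in F$, the factor $\nu_a^{y_a}/y_a!$ is asymptotic to $\max_j\nu_a^j/j!$ as $n\to\infty$. For $a\notin F$, we have $\nu_a\le\epsilon$. So, with $J=\sum_{a\notin F}N_a$ and $n$ large,
$$w_\nu(y)/w_\nu(N)\ge\tfrac12\,\epsilon^{-J}.$$
Lemma~\ref{lem:mode} gives $\E\,\epsilon^{-2J/3}\le C$, with $C$ independent of $\epsilon$. Since $\sum_a\phi(a)N_a=0$, the presence of either $a_+$ or $a_-$ forces $J\ge2$, and then $J\le2\cdot4^{J-2}\le2\epsilon^{4/3}\epsilon^{-2J/3}$. Hence,
$$\mu_{a_\pm}\le2C\epsilon^{4/3}.$$

No proper face contains $F$, so $\lambda$ has full support for large $n$, and $\log(\lambda_a/\nu_a)$ is affine. As $D(\lambda\|\nu)\le D(y\|\nu)$ stays bounded, \eqref{eq:sandwich} shows that this affine function tends to zero on $F$. It therefore also tends to zero at the point where the segment $[a_-,a_+]$ meets $\{\phi=0\}$. So, for large $n$, at least one $a\in\{a_+,a_-\}$ has $\lambda_a\ge\nu_a/2=\epsilon R(a)/2$. If $\epsilon$ was chosen small enough, then $\mu_a\le\lambda_a/2$ for this letter, and~\eqref{eq:sandwich} gives $D(\mu\|\lambda)\ge c\epsilon$. This holds for every $R$.

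\smallskip
{\em Case 2: $\mathcal L$ has a single vertex $\ell$.}
The profile $h=1-\ell$ has $F=\{0\}$ and $H=\{\ell=1\}$. Here $\mathcal L=\ell+\{\phi:\phi\ge0\text{ on }A\}$. If a linear $\phi$ is nonnegative on $H$, then $\ell+s\phi\in\mathcal L$ for small $s>0$, so $\phi\ge0$ on $A$. By Farkas' lemma, every $a\in A$ is a nonnegative combination of $H$, so $(j,a)\in\cS\cap K(G)$ for large $j$. Since $\gamma=0$, every $a$ is in fact a nonnegative \emph{integer} combination of $H$. As $0$ is not smooth, it follows that $|H|>d$.

Take a nonzero $u\in\NN^H$, with sum $j$. Let $\mu^H$ and $\lambda^H$ be the mean and the projection for the alphabet $H$, the weights $R(a)$, $a\in H$, and the constraint $Lx=Lu$. We claim that, for $b=Lu+(n-j)\bar0$,
\begin{equation}\label{eq:limit}
\mu_a\to\mu^H_a\quad\text{and}\quad\lambda_a\to\lambda^H_a\qquad\text{as }n\to\infty,\text{ for }a\in H.
\end{equation}
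Use the tilt $\nu_a=R(a)(n/R(0))^{h(a)}$, which equals $n$ at $0$, equals $R$ on $H$, and tends to zero elsewhere. If $x\ge0$ and $Lx=b$, then $\sum_{a\ne0}x_a\le\sum_a\ell(a)x_a=j$. So, for $n\ge j$, the vector $(x_a)_{a\ne0}$ ranges over a fixed polytope, whose points supported on $H$ are exactly the nonnegative solutions of the smaller problem. Uniformly on this polytope, $n^{x_0}/x_0!\sim n^n/n!$, and the term of $D(x\|\nu)$ at $0$ tends to zero. The first fact gives the limit of $\mu$. The second gives $D(\lambda\|\nu)\le D(\lambda^H\|R|_H)+o(1)$. This forces $\lambda_a\to0$ outside $G$, and it makes every limit point of $\lambda|_H$ a minimiser of the smaller problem. That minimiser is unique, so~\eqref{eq:limit} holds.

By~\eqref{eq:sandwich}, it now suffices to find $u$ with $\mu^H\ne\lambda^H$. If $\conv A$ is simple, then $\conv H$ has exactly $d$ vertices, so some $a\in H$ is a convex combination of the others. For $u=\delta_a$ the fibre is $\{\delta_a\}$, so $\mu^H=\delta_a$, whereas $\lambda^H$ has larger support. This holds for every $R$.

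In general, $H$ consists of more than $d$ points of a hyperplane, so it supports a circuit $g$. Both $g^+$ and $g^-$ have the same sum $j$, and $j\ge2$ because the letters are distinct points. Take $u=g^+$. As functions of the positive weights $R(a)$, $a\in H$, the vector $\mu^H$ is rational and $\lambda^H$ is real analytic. The latter follows from the implicit function theorem, since the support of $\lambda^H$ does not depend on the weights and the Hessian is positive definite there. So $\mu^H\ne\lambda^H$ for almost every $R$, unless the two agree identically.

To exclude this, let the weights outside the support of $g$ tend to zero. As in~\eqref{eq:limit}, $\mu^H$ and $\lambda^H$ converge to the corresponding vectors for the support of $g$. There the nonnegative solutions form the segment $[g^-,g^+]$, whose only integer points are its endpoints. Direct computation shows that the limits are $pg^++(1-p)g^-$ and $qg^++(1-q)g^-$, respectively, where,
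$$\frac p{1-p}=c_1\prod_aR(a)^{g_a},\qquad\Big(\frac q{1-q}\Big)^j=c_2\prod_aR(a)^{g_a},$$
and $c_1,c_2>0$ depend only on $g$. Since $j\ge2$, we cannot have $p=q$ for all weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:split} and Lemma~\ref{lem:dep}, for $k\le n/2$,
$$\frac knD_n\le\Delta(n,k)\le\frac knD_n+C\frac{k^2}{n^2}.$$
Lemmas~\ref{lem:gamma}--\ref{lem:sing} now give everything except the lower bound in~(ii). For that, take a smooth vertex $v$ and $t=(n-1)v+v_1$. The string then consists of one $v_1$ and $n-1$ copies of $v$. Two copies of $v_1$ are impossible under $P_k$, while under $P_1^k$ exactly two occur with probability,
$$p=\binom k2\frac1{n^2}\Big(1-\frac1n\Big)^{k-2}\ge\frac{k(k-1)}{4n^2}.$$
So $\Delta(n,k)\ge D(P_k\|P_1^k)\ge-\log(1-p)\ge p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deF}]
Given that its sum is $t$, the vector $Y_1^n$ has the law of $X_1^n$ given $S_n=t$. The first claim thus follows from the joint convexity of relative entropy.

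For the second, take $h,b,\nu,z$ from the lower bound in Lemma~\ref{lem:log}. Let $Y_1^n$ have the conditional law given by $b$, and let $U$ be the vector of letter counts of $Y_1^k$. Since $D(\lambda\|\nu)=O(1)$, Lemma~\ref{lem:mom} and~\eqref{eq:sandwich} show that, with probability at least $1/2$, we have $N_a=\nu_a+O(\sqrt{1+\nu_a})$ for all $a$. In that case only $O(1)$ positions carry letters outside $F$. Given $N$, the string is uniformly distributed, so with probability bounded below all these positions are among the first $k$. Given this too, each $U_a$, $a\in F$, is hypergeometric, with mean $N_a/2+O(1)$ and variance at most $N_a$. So, with probability at least some $c>0$,
$$U_a=N_a\ \text{ for }a\notin F,\qquad U_a,\;N_a-U_a=\tfrac12\nu_a+O(\sqrt{\nu_a})\ \text{ for }a\in F.$$

On this event, $z'=z-N+U$ is nonnegative for large $n$, with $Lz'=LU$ and $D(z'\|\nu/2)=O(1)$. Also $U$ satisfies~\eqref{eq:forced}, so the computation in~\eqref{eq:cost} gives $D(U\|\nu/2)\ge\gamma\log n-O(1)$. If $Q$ is in the exponential family, then $kQ$ and $\nu/2$ are both tilts, and therefore,
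$$D(U\|kQ)\ge D(U\|kQ)-D(z'\|kQ)=D(U\|\nu/2)-D(z'\|\nu/2)\ge\gamma\log n-C.$$
Let $B\subset A^k$ be the set of strings whose counts satisfy $D(U\|kQ)\ge\gamma\log n-C$ for all such $Q$. We have shown that $P_k(B)\ge c$.

Under $Q^k$ each $U_a$ is binomial with mean $kQ(a)$. By the Chernoff bound, each of the $m$ terms of $D(U\|kQ)$ is at least $s$ with probability at most $2e^{-s}$. So $Q^k(B)\le C'n^{-\gamma/m}$, and by continuity this holds on all of $\mathcal E$. For any $\pi'$, the data processing inequality then gives,
$$D(P_k\|M_{\pi',k})\ge P_k(B)\log\frac1{M_{\pi',k}(B)}-\log2\ge\frac{c\gamma}m\log n-O(1),$$
which completes the proof.
\end{proof}

\end{document}
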